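# A short proof of the functional central limit theorem for the empirical distribution function of a strongly mixing process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehay (2005) proved that the empirical process of a measurable, strictly stationary, real-valued process in continuous time converges weakly to a Gaussian process when the strong-mixing coefficient is $\mathcal O(t^{-\gamma})$ for some $\gamma>1$. The marginal law is arbitrary. We give a short proof in which mixing enters only through the covariance inequality for bounded random variables. It uses no coupling, no exponential inequality and no moment of order higher than two. The same proof covers the slower rates $\mathcal O(t^{-1}(\log t)^{-b})$ with $b>3$.

*Keywords:* central limit theorem; continuous time; empirical distribution function; maximal inequality; strong mixing; weak convergence

## 1. Introduction

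Under strong mixing, the hard part of the functional central limit theorem for the empirical distribution function is tightness. The purpose of this paper is to obtain tightness from a computation of second moments.

For independent observations the result is Donsker's theorem, which Billingsley (1968) extended to a class of $\varphi$-mixing sequences. For strongly mixing sequences with $\alpha_n=\mathcal O(n^{-\gamma})$, moment inequalities of order higher than two give the result when $\gamma>3$ (Yoshihara 1975) and when $\gamma>1+\sqrt2$ (Shao and Yu 1996). Rio (2000, Theorem 7.2) reached every $\gamma>1$ for continuous marginal laws. His theorem is the starting point of the extensions by Bücher (2015) and by Radulović and Wegkamp (2017). Dedecker (2010) used a Rosenthal-type inequality to treat a dependence condition involving only indicators of half-lines. The recent work of Dedecker *et al.* (2026) allows general classes of functions under geometric mixing rates.

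In continuous time, the objects of study are

$$\hat F_T(x):=\frac1T\int_0^T \mathbb I_{\{X_t\le x\}}\,\mathrm dt,\qquad \hat G_T(x):=\sqrt T\,\{\hat F_T(x)-F(x)\},$$

where $X$ is a measurable stationary process with marginal distribution function $F$. Dehay (2005, Theorem 5.2) proved the weak convergence of $\hat G_T$ for every $\gamma>1$ and every $F$. He adapted Rio's argument, which is the simplest one we know for this range of $\gamma$. Dyadic chaining reduces the problem to bounding the largest increment of $\hat G_T$ over the cells of a partition. The cells are then grouped at a second scale and each group is symmetrized. Its tail is bounded by the Fuk–Nagaev inequality for mixing sequences, which in turn rests on a coupling with independent blocks and on an exponential inequality.

We keep the chaining and replace all the subsequent steps by one calculation (Proposition 5.2). Let $S_j$ be the centred occupation time of the $j$th cell. By the chain rule, $\sum_j(|S_j(T)|-\lambda)_+^2$ is a double time integral. Away from the diagonal, the covariance inequality bounds all the cells at once. Near the diagonal, we use the fact that $S_j$ can only decrease slowly, so that its variation outside $[-\lambda,\lambda]$ is controlled by $S_j^2$. The chain rule also gives the finite-dimensional convergence, so no limit theorem for mixing processes is quoted.

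Several ingredients are borrowed. Rio (2000) uses random signs to bound a sum of variances over a partition, and Lemma 5.1 is that argument with weights inserted. Second-order expansions of convex functions of partial sums, and truncated squares, appear in Chapters 2 and 3 of the same book. Gerencsér (1989) used the chain rule to bound moments of time integrals. The differential equation method of Section 3 goes back to Stein (1972) and Tikhomirov (1980). Atoms are split as in the distributional transform (see Rüschendorf 2009). What appears to be new is the pathwise bound (5.4), and the maximal inequality obtained by combining it with these ideas.

Section 2 fixes the setting and states the two results that we quote. Section 3 treats the finite-dimensional laws. The main theorem is stated in Section 4 and proved in Section 5.

## 2. Background and hypotheses

Throughout, $X=\{X_t,\ t\ge0\}$ is a real-valued, jointly measurable, strictly stationary process on a complete probability space. Its marginal law is $\mu$, and we write $F(x):=\mu(-\infty,x]$ and $\mu(f):=\int f\,\mathrm d\mu$. With $\sigma^s:=\sigma\{X_u:u\le s\}$ and $\sigma_s:=\sigma\{X_u:u\ge s\}$, both completed by the null sets, put

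$$\alpha(t):=\sup\{|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|:A\in\sigma^s,\ B\in\sigma_{s+t},\ s\ge0\},\qquad R(q):=\int_q^\infty\alpha(t)\,\mathrm dt .$$

Both functions are non-increasing. We always assume that $R(0)<\infty$.

The first quoted result is the covariance inequality (Ibragimov and Linnik 1971, Theorem 17.2.1). If $U$ and $V$ are bounded real random variables, measurable for $\sigma^s$ and $\sigma_{s+t}$ respectively, then

$$|\operatorname{cov}(U,V)|\le4\,\alpha(t)\,\|U\|_\infty\|V\|_\infty. \tag{2.1}$$

For complex $U$, the same bound therefore holds with 8 in place of 4.

The second is the usual criterion for convergence in law, defined through outer expectations, in the space $\ell^\infty(\mathbb X)$ of bounded functions with the uniform metric (Pollard 1990, Theorem 10.2; van der Vaart and Wellner 1996, Section 1.5).

**(W)** Let $(\mathbb X,\rho)$ be a totally bounded semi-metric space, and let $H_T$ be processes on $\mathbb X$ with bounded paths. Suppose that their finite-dimensional laws converge as $T\to\infty$ and that, for every $\eta>0$,

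$$\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \mathrm P^*\Big\{\sup_{\rho(x,y)<\delta}|H_T(x)-H_T(y)|>\eta\Big\}=0. \tag{2.2}$$

Then $H_T$ converges in law in $\ell^\infty(\mathbb X)$ to a process with uniformly $\rho$-continuous paths.

With a bounded Borel function $f:\mathbb R\to\mathbb R$ we associate

$$\xi(t):=f(X_t)-\mu(f),\qquad S(t):=\int_0^t\xi(s)\,\mathrm ds,\qquad Z_T(f):=S(T)/\sqrt T .$$

Thus $\hat G_T(x)=Z_T(\mathbb I_{(-\infty,x]})$. The variable $S(t)$ is $\sigma^t$-measurable: by Fubini's theorem, it is orthogonal to every square-integrable variable that is orthogonal to $\mathrm L^2(\sigma^t)$. The paths of $S$ are Lipschitz, so the chain rule gives

$$\int_0^t g(S(s))\,\xi(s)\,\mathrm ds=\int_0^{S(t)}g(z)\,\mathrm dz \tag{2.3}$$

for continuous $g$. By bounded convergence, (2.3) also holds when $g$ is the indicator of an open set.

## 3. Asymptotic normality

Let $F_t(x,y):=\mathrm P\{X_0\le x,\ X_t\le y\}$ and

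$$C(x,y):=\int_0^\infty\{F_t(x,y)+F_t(y,x)-2F(x)F(y)\}\,\mathrm dt .$$

This integral converges absolutely by (2.1). The next result is a standard consequence of Ibragimov's central limit theorem (see Dehay 2005, Corollary 5.1). We include a direct proof.

**Proposition 3.1.** *If $R(0)<\infty$, the finite-dimensional laws of $\hat G_T$ converge to those of a centred Gaussian process with covariance $C$.*

*Proof.* Let $f=\sum_k a_k\mathbb I_{(-\infty,x_k]}$ be a finite real linear combination, and put

$$r(\tau):=\mathrm E\{\xi(0)\xi(\tau)\},\qquad v:=\int_0^\infty r(\tau)\,\mathrm d\tau=\frac12\sum_{k,l}a_ka_l\,C(x_k,x_l).$$

Let $Y(t):=\exp\{\mathrm iS(t)/\sqrt T\}$ and $\psi(t):=\mathrm E\,Y(t)$. By Lévy's continuity theorem, it is enough to show that $\psi(T)\to\mathrm e^{-v}$. Below, $c$ denotes constants depending only on $f$ and $R(0)$.

By (2.3), $Y(t)=1+\mathrm iT^{-1/2}\int_0^tY(s)\xi(s)\,\mathrm ds$. Using this twice, together with $\mathrm E\,\xi(t)=0$, we get for almost every $t$

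$$T\psi'(t)=-\int_0^t\mathrm E\{Y(t-\tau)\xi(t-\tau)\xi(t)\}\,\mathrm d\tau .$$

By (2.1), both the integrand and $r(\tau)$ are at most $c\,\alpha(\tau)$ in modulus. Hence $D(t):=T\psi'(t)+v\psi(t)$ satisfies $|D(t)|\le c$.

Now let $q:=T^{1/5}$, $t\ge2q$ and $\tau\le q$. In the integrand, replace $Y(t-\tau)$ by $Y(t-2q)$, factor the expectation by (2.1), and replace $\psi(t-2q)$ by $\psi(t)$. This turns it into $\psi(t)r(\tau)$, with an error of at most $c\{\alpha(q)+q/\sqrt T\}$. Therefore

$$|D(t)|\le c\,\{R(q)+q\alpha(q)+q^2/\sqrt T\}\qquad\text{for almost every }t\ge2q .$$

The right-hand side tends to 0, because $q\alpha(q)\le2R(q/2)$. Since also $q/T\to0$,

$$\mathrm e^v\psi(T)-1=\frac1T\int_0^T\mathrm e^{vt/T}D(t)\,\mathrm dt\longrightarrow0. \qquad\square$$

## 4. Weak convergence

Let $\mathbb X$ be the real line with the semi-metric $\rho(x,y):=|F(x)-F(y)|$. It is totally bounded. Let $\mathbb B(\mathbb X)$ be the space of bounded Borel functions on $\mathbb X$ with the uniform metric.

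**Theorem 4.1.** *Let $X$ be a real-valued, measurable, strictly stationary process. Suppose that $\alpha(t)=\mathcal O(t^{-\gamma})$ for some $\gamma>1$ or, more generally, that*

$$\int_1^\infty\frac{\sqrt{R(t)}}{t}\,\mathrm dt<\infty. \tag{4.1}$$

*Then, as $T\to\infty$, $\hat G_T$ converges in law in $\mathbb B(\mathbb X)$ to a centred Gaussian process $G$ with covariance $C$ and with uniformly $\rho$-continuous paths.*

The polynomial case is Theorem 5.2 of Dehay (2005). There $R(t)=\mathcal O(t^{1-\gamma})$, so (4.1) holds. Condition (4.1) also holds if $\alpha(t)=\mathcal O(t^{-1}(\log t)^{-b})$ with $b>3$, since then $R(t)=\mathcal O((\log t)^{1-b})$.

*Remark 1.* It is enough to prove convergence in $\ell^\infty(\mathbb X)$, because convergence in law passes to any subspace containing almost all paths of $\hat G_T$ and $G$. The space $\mathbb B(\mathbb X)$ is such a subspace. Indeed, $\hat F_T$ is non-decreasing with mean $F$, so it is almost surely constant on each of the countably many intervals on which $F$ is constant. It is then a monotone function of $F$, hence Borel on $\mathbb X$. The bounded right-continuous functions with left limits form another such subspace, so the theorem also holds in $\mathbb D(\mathbb R)$ with the uniform metric.

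## 5. Proof of Theorem 4.1

By Proposition 3.1, criterion (W) and Remark 1, it remains to prove (2.2) for $\hat G_T$.

### 5.1. A maximal inequality

Let $f_1,\dots,f_m$ be non-negative Borel functions with $\sum_jf_j\le1$. Let $\xi_j$ and $S_j$ be associated with $f_j$ as in Section 2. Then $|\xi_j|\le1$ and $\sum_j|\xi_j|\le2$.

**Lemma 5.1.** *If $s\le t$ and $W_1,\dots,W_m$ are $\sigma^s$-measurable with values in $[0,1]$, then*

$$\sum_j\mathrm E\{W_j\,\xi_j(s)\,\xi_j(t)\}\le16\,\alpha(t-s).$$

*Proof.* For $\epsilon\in\{-1,1\}^m$, let $U_\epsilon:=\sum_j\epsilon_jW_j\xi_j(s)$ and $V_\epsilon:=\sum_j\epsilon_j\xi_j(t)$. Both are bounded by 2 and $V_\epsilon$ is centred, so $\mathrm E\,U_\epsilon V_\epsilon\le16\,\alpha(t-s)$ by (2.1). Averaging over $\epsilon$ removes the cross terms. $\square$

Taking $W_j=1$ and integrating, we obtain

$$\sum_j\mathrm E\,S_j(t)^2\le Kt,\qquad K:=32R(0). \tag{5.1}$$

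**Proposition 5.2.** *Suppose in addition that $\mu(f_j)\le\delta$ for every $j$, where $0<\delta\le1$. Then, for all $T\ge1/\delta$,*

$$\mathrm E\max_j|Z_T(f_j)|\le w(\delta):=\delta^{1/4}+\big\{32R(\delta^{-1/8})+4K\delta^{1/8}\big\}^{1/2}.$$

*Proof.* Let $\lambda,q>0$. Put $\phi(z):=\frac12(|z|-\lambda)_+^2$ and $W_j(s):=\mathbb I_{\{|S_j(s)|>\lambda\}}$. Formula (2.3) with $g(z)=\mathbb I_{\{|z|>\lambda\}}$ gives

$$\phi'(S_j(t))=\int_0^tW_j(s)\,\xi_j(s)\,\mathrm ds. \tag{5.2}$$

Applying (2.3) again with $g=\phi'$, we get

$$\phi(S_j(T))=\iint_{0<s<t<T}W_j(s)\,\xi_j(s)\,\xi_j(t)\,\mathrm ds\,\mathrm dt. \tag{5.3}$$

By Lemma 5.1, the region $t-s>q$ contributes at most $16\,TR(q)$ to $\sum_j\mathrm E\,\phi(S_j(T))$.

The region $t-s\le q$ contributes at most $q\int_0^TW_j|\xi_j|\,\mathrm ds$ to (5.3). Since $\xi_j\ge-\delta$, we have $|\xi_j|\le\xi_j+2\delta$. Hence, by (5.2),

$$\int_0^TW_j|\xi_j|\,\mathrm ds\ \le\ \phi'(S_j(T))+2\delta\int_0^TW_j\,\mathrm ds\ \le\ \frac{S_j(T)^2}{\lambda}+\frac{2\delta}{\lambda^2}\int_0^TS_j(s)^2\,\mathrm ds. \tag{5.4}$$

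The last step uses $\phi'(z)\le z^2/\lambda$ and $\mathbb I_{\{|z|>\lambda\}}\le z^2/\lambda^2$. Sum over $j$, take expectations and apply (5.1). The two regions together give

$$\frac1T\sum_j\mathrm E\,\phi(S_j(T))\le16R(q)+Kq\Big(\frac1\lambda+\frac{\delta T}{\lambda^2}\Big).$$

Choose $\lambda:=\delta^{1/4}\sqrt T$ and $q:=\delta^{-1/8}$. Then $\lambda\ge\delta^{-1/4}$, so the last term is at most $2K\delta^{1/8}$. Finally,

$$\max_j|S_j(T)|\le\lambda+\Big\{2\sum_j\phi(S_j(T))\Big\}^{1/2},$$

and the result follows from Jensen's inequality. $\square$

### 5.2. Chaining

Consider the constants 0 and 1 together with the functions $\mathbb I_{(-\infty,x)}+\theta\,\mathbb I_{\{x\}}$, where $x\in\mathbb R$ and $0\le\theta\le1$. This family is totally ordered by pointwise comparison. For $0<u<1$ it has a member $h_u$ with $\mu(h_u)=u$: take $x=\inf\{y:F(y)\ge u\}$, so that $F(x-)\le u\le F(x)$, and adjust $\theta$. Put $h_0:=0$ and $h_1:=1$. The total order forces $h_u\le h_{u'}$ whenever $u<u'$.

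For each $l\ge0$, the functions

$$f_{l,j}:=h_{j2^{-l}}-h_{(j-1)2^{-l}},\qquad j=1,\dots,2^l,$$

are non-negative, have sum 1, and satisfy $\mu(f_{l,j})=2^{-l}$. Let $\Delta_l:=\max_j|Z_T(f_{l,j})|$. Fix $k\ge0$ and $T\ge2^k$, and define $n\ge k$ by $2^n\le T<2^{n+1}$. Proposition 5.2 gives

$$\mathrm E\,\Delta_l\le w(2^{-l})\qquad\text{for }l\le n. \tag{5.5}$$

For $x\in\mathbb R$, let $\pi_l(x)$ be the largest multiple $u$ of $2^{-l}$ in $[0,1)$ such that $h_u\le\mathbb I_{(-\infty,x]}$. Then $\pi_l(x)-\pi_{l-1}(x)\in\{0,2^{-l}\}$ for $l\ge1$, and

$$h_{\pi_l(x)}\le\mathbb I_{(-\infty,x]}\le h_{\pi_l(x)+2^{-l}}. \tag{5.6}$$

In particular, $g:=\mathbb I_{(-\infty,x]}-h_{\pi_n(x)}$ lies between 0 and some $f_{n,j}$, so that

$$-\sqrt T\,2^{-n}\le Z_T(g)\le Z_T(f_{n,j})+\sqrt T\,2^{-n}.$$

Telescoping from level $k$ to level $n$, we obtain

$$|\hat G_T(x)-Z_T(h_{\pi_k(x)})|\le\sum_{l=k+1}^n\Delta_l+\Delta_n+\frac2{\sqrt T}.$$

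Integrating (5.6) with respect to $\mu$ gives $\pi_k(x)\le F(x)\le\pi_k(x)+2^{-k}$. If $\rho(x,y)<2^{-k}$, then $\pi_k(x)$ and $\pi_k(y)$ are therefore equal or adjacent multiples of $2^{-k}$, and $|Z_T(h_{\pi_k(x)})-Z_T(h_{\pi_k(y)})|\le\Delta_k$. Consequently

$$\sup_{\rho(x,y)<2^{-k}}|\hat G_T(x)-\hat G_T(y)|\le4\sum_{l=k}^n\Delta_l+\frac4{\sqrt T}.$$

By (5.5) and Markov's inequality,

$$\limsup_{T\to\infty}\ \mathrm P^*\Big\{\sup_{\rho(x,y)<2^{-k}}|\hat G_T(x)-\hat G_T(y)|>\eta\Big\}\le\frac4\eta\sum_{l\ge k}w(2^{-l}).$$

As $R$ is non-increasing, (4.1) implies $\sum_lR(2^{l/8})^{1/2}<\infty$, and hence $\sum_lw(2^{-l})<\infty$. Letting $k\to\infty$ gives (2.2), and Theorem 4.1 follows. $\square$
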